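# Repetitions and the growth of interaction indices in sensitivity analysis for stochastic computer models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any measure of the importance of groups of inputs can be split into main effects and interactions. The terms are nonnegative for the Sobol method, but in general they may be large and cancel. Their worst-case total size is shown to be governed by the number of repetitions needed to identify the measure. Models with $p$ independent, finitely valued inputs and a fixed output law on a finite set are considered, together with all methods that are invariant under recoding of the inputs and additive under grouping. If the total size grows at an exponential rate below 2, the closed indices cannot depend on how the noise is represented. If a uniformly continuous method has this last property and needs $m\ge2$ repetitions, its total size is at least $(\Lambda_m-o(1))^p$, where
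$$\Lambda_m=\max_{0\le\theta\le\pi/m}(2\cos^m\theta-\cos m\theta).$$
These constants are $1,\sqrt2,5/3,\dots$, they increase to 3, and each is attained. In particular, a uniformly continuous method with rate below $\sqrt2$ is determined by two pick-freeze runs. Borgonovo's index, mutual information, and the Wasserstein and quantile-contrast indices have rate 3, the largest possible for a bounded measure. The lower bound extends to real outputs under weak continuity.

**Keywords:** Sobol; sensitivity; stochastic; repetitions; interactions; pick-freeze.

## 1 Introduction

Global sensitivity analysis shares the variability of an output $Y=f(X_1,\dots,X_p)$ among independent inputs. In the Sobol method [17], a group $u\subset[p]=\{1,\dots,p\}$ receives the closed index $C_u=\operatorname{Var}\mathrm E(Y|X_u)/\operatorname{Var}Y$. Main effects and interactions are then given by

$$S_u=\sum_{w\subset u}(-1)^{|u\setminus w|}C_w. \tag{1}$$

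They are nonnegative and add up to one. Moreover, $C_u$ is identified by two runs that share $X_u$.

Many other closed indices are in use. They are based on distances between laws [1, 2, 5], contrasts [4], higher moments [16] or kernels [3]. Formula (1) applies to all of them [9, 13], but its terms may be negative. Da Veiga [3] proved that kernel indices keep a Sobol-like decomposition, and stressed that none was available for the other moment-independent indices. Gao and Zhao [6] characterized the total Sobol index by axioms. These works do not say how far from a decomposition the other indices are.

When the model is stochastic, Mazo [12] singled out two difficulties. The indices can be defined in several ways (see also [8]), and the computing budget must be divided between explorations of the input space and repetitions of the code. The second problem has since been studied for a definition fixed in advance [11, 18].

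Here the definition is allowed to vary, and the two problems turn out to be tied. Let $K(p)$ be the largest value of $\sum_u|S_u|$ over models with $p$ finitely valued inputs and a given output law on a finite set. Consider any method that respects recoding and grouping of the inputs. If $K(p)$ grows at an exponential rate below 2, the closed indices do not depend on the representation of the noise. If they have this property, are uniformly continuous and need $m\ge2$ repetitions, then $K(p)\ge(\Lambda_m-o(1))^p$. The rate is exactly $\Lambda_m$ for every index that averages a continuous, non-affine function of the conditional law of the output. No sign condition is imposed on the indices.

Section 2 defines the methods and their repetition number. The results are stated in Section 3 and illustrated in Section 4, and a discussion follows. The proofs are in Appendix A and rely on two tools established in Appendices B and C.

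## 2 Sensitivity methods for stochastic models

### 2.1 Definition of the methods

Fix a finite set $\mathcal Y$ with at least two points and a probability $P$ that charges each of them. A *model* is a function of independent, finitely valued inputs whose output has law $P$. A stochastic model $f(X,Z)$ is included by counting the noise $Z$ as one of the inputs, as for the indices of the first kind of [12].

**Definition 1.** *A method assigns to every model real numbers $S_u$, $\emptyset\ne u\subset[p]$, subject to two rules.*

*(i) Recoding. The numbers are unchanged if each $X_j$ is written as $\phi_j(X_j')$ and the independent variables $X_j'$ are taken as the inputs.*

*(ii) Grouping. Let $\gamma:[p]\to[q]$, and take as $i$th input the vector $X_{\gamma^{-1}(i)}$, which is a constant if $\gamma^{-1}(i)$ is empty. The index of $w\subset[q]$ in the new model is $\sum_{u:\gamma(u)=w}S_u$.*

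Put $S_\emptyset=0$ and $C_u=\sum_{w\subset u}S_w$. By grouping, $C_u$ is the index of the first input in the two-input model with inputs $(X_u,X_{-u})$. Conversely, take any number attached to two-input models that is invariant under recoding and vanishes when the first input is constant. Through (1), it defines a method.

Let $\Delta$ be the simplex of probabilities on $\mathcal Y$, and let $\pi_u\in\Delta$ be the conditional law of $Y$ given $X_u$.

**Definition 2.** *A method is intrinsic if $C_u$ depends only on the law of $\pi_u$. It is uniformly continuous if, for every $\epsilon>0$, there is $\delta>0$ such that any two models with the same inputs that differ with probability at most $\delta$ have closed indices within $\epsilon$ of each other.*

A stochastic simulator has many representations $f(X,Z)$, and its user cannot tell them apart. An intrinsic method gives the same indices to the groups of controllable inputs in all of them.

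**Example 1.** For a continuous function $\Phi$ on $\Delta$, put

$$C_u=\mathrm E\,\Phi(\pi_u)-\Phi(P). \tag{2}$$

This method is intrinsic and uniformly continuous. Up to a normalization, which is a constant since $P$ is fixed, the indices of [1, 2, 4, 5, 16, 17] and the maximum mean discrepancy indices of [3] have this form.

**Example 2.** Let $P$ be uniform on $\{0,1\}$ and use the total Sobol index as $C_u$, that is, $C_u=\mathrm E\operatorname{Var}(Y|X_{-u})/\operatorname{Var}Y$. This method is not intrinsic. Indeed, let $X$ and $Z$ be fair bits. The models $Y=Z$ and $Y=X+Z \bmod 2$ describe the same simulator, but $X$ receives 0 in the first and 1 in the second.

### 2.2 Inference

An *exploration* draws $X_u$. A *repetition* runs the model with this value frozen and everything else drawn afresh. When $u$ contains all the controllable inputs, this is a repetition in the sense of [12]. Two repetitions form a pick-freeze pair. The outputs of $m$ repetitions satisfy

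$$\Pr(Y^{(1)}=y_1,\dots,Y^{(m)}=y_m)=\mathrm E\prod_{i=1}^m\pi_u(y_i), \tag{3}$$

so their law carries exactly the moments of $\pi_u$ of degree at most $m$.

**Definition 3.** *The repetition number $m_*$ of a method is the least $m\geq 1$ such that $C_u$ is a function of the law (3), the same function for all models and groups. If there is no such $m$, then $m_*=\infty$.*

This is close to the degree of a functional in the sense of Halmos [7], except that unbiasedness is not required. The case $m_*=1$ is the null method, which is excluded from now on.

**Proposition 1.** *Consider a uniformly continuous method and the outputs of $n$ independent explorations with $m$ repetitions each. There is an estimator of $C_u$ based on these outputs that is consistent for every model as $n\to\infty$ if and only if $m\ge m_*$.*

## 3 The growth of the interaction indices

Define

$$K(p)=\sup\sum_{u\subset[p]}|S_u|,\qquad \rho=\liminf_{p\to\infty}K(p)^{1/p},$$

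where the supremum is over all models with $p$ inputs. The sequence $K(p)$ is nondecreasing, because constant inputs can be appended. The signed sum $\sum_uS_u$ depends only on $P$, so the growth of $K(p)$ measures cancellation. For the Sobol method, $K(p)=1$.

For a set function $v$ on $[p]$, write

$$\hat v(u)=\sum_{w\subset u}(-1)^{|u\setminus w|}v(w),\qquad \|v\|=\sum_u|\hat v(u)|.$$

Then $\|v\|\le3^p\max|v|$. Hence $\rho\le3$ whenever the closed indices are bounded.

### 3.1 The representation of the noise

The first result needs no regularity.

**Theorem 1.** *Every method with $\rho<2$ is intrinsic. The constant is optimal: the method of Example 2 has $\rho=2$.*

### 3.2 The thresholds

For $k\ge2$, put

$$\Lambda_k=\max_{0\le\theta\le\pi/k}\,(2\cos^k\theta-\cos k\theta),\qquad\Lambda_\infty=3.$$

For $0<x\le\pi$, the quantity $\cos^k(x/k)$ increases strictly to 1 with $k$. Therefore $\Lambda_k$ increases strictly to 3.

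| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\Lambda_k$ | 1 | $\sqrt2$ | $5/3$ | 1.84 | 1.97 | 2.08 | 3 |

Table 1: The thresholds. Decimal values are rounded.

The thresholds come from the following sharp inequality.

**Proposition 2.** *Let $k\ge2$. If $f_1,\dots,f_k$ are real functions of $p$ independent, finitely valued inputs, all bounded by 1, then*

$$\Big\|u\mapsto\mathrm E\prod_{i=1}^k\mathrm E(f_i|X_u)\Big\|\le\Lambda_k^p.$$

*Conversely, for every $p$ there is a function $W$ of $p$ independent fair signs such that $|W|\le1$ and*

$$\big\|u\mapsto\mathrm E\,[\mathrm E(W|X_u)^k]\big\|\ge2^{-k}\Lambda_k^p.$$

### 3.3 The price of repetitions

The main result compares the two characteristics of a method.

**Theorem 2.** *Every intrinsic, uniformly continuous method satisfies*

$$\Lambda_{m_*}\le\liminf_{p\to\infty}K(p)^{1/p}\le\limsup_{p\to\infty}K(p)^{1/p}\le3.$$

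The lower bound is an equality throughout the class of Example 1. Say that $\Phi$ has infinite degree if it is not a polynomial on $\Delta$.

**Theorem 3.** *Let $\Phi$ be continuous, with degree $k\in\{2,3,\dots,\infty\}$. Then the method (2) has $m_*=k$ and $K(p)^{1/p}\to\Lambda_k$.*

In this class, the growth rate and the repetition number thus determine each other. The Sobol, Cramér–von Mises and maximum mean discrepancy indices have rate 1. The $k$th moment indices of Owen, Dick and Chen [16] have rate $\Lambda_k$.

Since $\Lambda_6<2$, Theorems 1 and 2 combine into a statement in which the method is not assumed to be intrinsic.

**Corollary 1.** *Let $2\le m\le5$. A uniformly continuous method with $\rho<\Lambda_{m+1}$ has $m_*\le m$. In particular, if $\rho<\sqrt2$, then every closed index is a function of the law of a pick-freeze pair. These thresholds cannot be increased.*

Tolerating negative indices therefore does not allow a method to use more than the pick-freeze law, even if their total is allowed to reach $1.41^p$.

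**Corollary 2.** *Let $\mathcal Y\subset\mathbb R$. Then $K(p)^{1/p}\to3$ for Borgonovo's index, for mutual information, for the expected Wasserstein distance between $\pi_u$ and $P$, and for the quantile-contrast index. The same holds if $C_u$ is replaced by $h(C_u)$, where $h$ is continuous, strictly increasing and $h(0)=0$.*

There are fewer than $2^p$ indices. So for each of these methods, some single interaction reaches the size $(3/2-o(1))^p$, although the closed indices stay bounded.

The restriction to finitely many values is not essential in Theorem 2.

**Corollary 3.** *Let $P_0$ be a law on $\mathbb R$. Let $\Psi_0$ be a weakly continuous function on the laws of random probability measures with mean $P_0$. Assume that it vanishes at $\delta_{P_0}$ and is not identically zero. For models with arbitrary independent inputs and output law $P_0$, put $C_u=\Psi_0(\text{law of }\pi_u)$, and define $K$ and $m_*$ as before. Then $\rho\ge\Lambda_{m_*}$.*

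## 4 Illustrations

In both examples, $X_1,\dots,X_p$ are independent fair signs and the simulator returns a fair sign $Y$. Only groups of controllable inputs are considered. All the values follow from exact formulas.

### 4.1 A linear model

Let $\mathrm E(Y|X)=(X_1+\dots+X_p)/p$. The Sobol method finds no interaction among the $X_j$. Borgonovo's closed index is $C_u=\mathrm E|\sum_{j\in u}X_j|/(2p)$. For an integer $l$,

$$|l|=\frac1\pi\int_0^\pi\frac{1-\cos lx}{1-\cos x}\,dx.$$

Taking expectations and applying (1) gives, for $|u|=k\ge1$,

$$S_u=\frac{(-1)^{k-1}}{2p\pi}\int_0^\pi(1-\cos x)^{k-1}dx=\frac{(-1)^{k-1}}{p\,2^k}\binom{2k-2}{k-1}.$$

The absolute values add up to $(3-o(1))^p$, so the worst rate already occurs in an additive model. For $p=20$, the interaction of all the inputs is about $-1685$, while every closed index lies in $[0,1/2]$.

### 4.2 A trigonometric model

Let $\mathrm E(Y|X)=\sin(\theta\sum_jX_j)$ with $\cos^2\theta=2/3$. Take the fourth moment index $C_u=\mathrm E[\mathrm E(Y|X_u)^4]$. From $8\sin^4x=3-4\cos2x+\cos4x$, one gets

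$$S_u=\frac18\Big(\frac49\Big)^{p-k}\Big[3\Big(\frac59\Big)^k-4\Big(-\frac19\Big)^k+\Big(-\frac{11}9\Big)^k\Big],\qquad k=|u|.$$

Hence $\sum_u|S_u|=(5/3)^p/8+O(1)$, in agreement with $\Lambda_4=5/3$.

## 5 Discussion

The choice of a definition and the number of repetitions cannot be treated separately. Among intrinsic, uniformly continuous methods, each further repetition that a definition requires raises the smallest possible growth rate of its interactions, by an explicit amount. If no finite number of repetitions is enough, the rate is as large as boundedness permits.

The results have limits. They concern the worst case over models with independent inputs. Indices that use a geometry on the input space, such as derivative-based or HSIC indices, violate the recoding rule and are not covered. Shapley effects violate the grouping rule. Outside the class (2), only a lower bound on the rate is given in terms of $m_*$. Finally, it is not known what a rate between 2 and 3 implies for methods that are not intrinsic.

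## A Proofs

One observation is used several times. Take a model with inputs $X_0,X_1,\dots,X_{p+1}$. The function $v(u)=C_{\{0\}\cup u}$, $u\subset[p]$, has $\hat v(u)=S_u+S_{\{0\}\cup u}$. Therefore

$$\|u\mapsto C_{\{0\}\cup u}\|\le K(p+2). \tag{4}$$

### Proof of Theorem 1

For a two-input model $F(A,B)$, let $C(F)$ be the index of the first input. Call $F(a,\cdot)$ a row. By recoding, all input values may be assumed to have positive probability. Suppose that $\rho<2$.

*Step 1.* Let $\tau$ be an involution of the range of $B$ that preserves its law. With $\xi$ a fair bit, define the two-input model $F^\tau((A,\xi),B)=F(A,\tau^\xi B)$. We show that $C(F^\tau)=C(F)$.

Split $\xi$ into $n$ shares, as in additive secret sharing. That is, consider the model

$$F(A,\tau^{\xi_1+\dots+\xi_n}B),$$

whose $n+2$ inputs are $A$, independent fair bits $\xi_1,\dots,\xi_n$, and $B$. By recoding, the closed index of $A$ is $C(F)$. Also by recoding, the closed index of $(A,\xi_w)$ is $C(F^\tau)$ for every nonempty $w\subset[n]$. The function in (4) is thus constant except at the empty set, and

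$$(2^n-1)\,|C(F^\tau)-C(F)|\le K(n+2).$$

Since $\rho<2$, the difference is zero.

*Step 2.* Let $\tilde F$ be obtained from $F$ by composing the single row $a$ with $\tau$. Then $\tilde F^\tau$ is obtained from $F^\tau$ by exchanging the values $(a,0)$ and $(a,1)$ of the first input. This is a recoding. By Step 1, $C(\tilde F)=C(F)$.

*Step 3.* Let $F(A,B)$ and $F'(A,B')$ have the same conditional law given $A$. Replace both second inputs by a pair of independent copies of $B$ and $B'$, so that the two models have the same inputs. Fix a value $a$, with rows $r$ and $r'$, and fix $y\in\mathcal Y$. The sets

$$D=\{r=y,\ r'\ne y\},\qquad D'=\{r'=y,\ r\ne y\}$$

have the same probability. If it is positive, split each $b\in D$ into points $(b,b')$, $b'\in D'$, of mass $\Pr(b)\Pr(b')/\Pr(D)$. Split each $b'\in D'$ into points $(b',b)$ in the same way. This is a recoding of both models.

Let $\tau$ exchange $(b,b')$ with $(b',b)$ and fix all other points. Then $\{r\circ\tau=y\}=\{r'=y\}$, and the level sets on which $r$ and $r'$ already coincided are unchanged. Doing this for every $y$ and $a$ turns $F$ into $F'$ in finitely many moves. By Step 2, $C(F)=C(F')$.

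Finally, let $\pi(A)$ be the conditional law of the output. Choose $F'=Z_{\pi(A)}$, where the second input is a family of independent variables $Z_w\sim w$. By recoding, $C(F')$ depends only on the law of $\pi(A)$. The method is intrinsic.

In Example 2, $C_u=\sum_w\sigma_w\mathbf 1\{w\cap u\ne\emptyset\}$, where the $\sigma_w$ are the ordinary Sobol indices. The function $u\mapsto\mathbf 1\{w\cap u\ne\emptyset\}$ has norm $2^{|w|}-1$, so $K(p)\le2^p$. Since this method is not intrinsic, $\rho=2$. ∎

### Three lemmas

Let $\mathcal M$ be the set of laws on $\Delta$ with mean $P$. It is convex and weakly compact. Its finitely supported elements are dense, as is seen by conditioning on fine partitions.

Let $X_0,\dots,X_p$ be independent and finitely valued. Let $\kappa$ be a $\Delta$-valued function of them with mean $P$, and let $\lambda_u$ be the law of $\mathrm E(\kappa|X_0,X_u)$, $u\subset[p]$. Such families $(\lambda_u)$, and their weak limits, are called *attainable*.

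**Lemma 1.** *Consider an intrinsic, uniformly continuous method.*

*(i) There is a continuous function $\Psi$ on $\mathcal M$ such that $C_u=\Psi(\text{law of }\pi_u)$.*

*(ii) Every attainable family satisfies $\|u\mapsto\Psi(\lambda_u)\|\le K(p+2)$.*

*(iii) Let $(\lambda_u)$ be attainable, $\mu\in\mathcal M$ and $t\in[0,1]$. Then the family $((1-t)\mu+t\lambda_u)$ is attainable. So is the family of laws of $(1-t)V_u+t\xi$, where $V_u\sim\lambda_u$ and $\xi\sim\mu$ are independent.*

*Proof.* Let $\nu,\nu'\in\mathcal M$ be finitely supported. Take as first input an optimal coupling $(V,V')$ of them, the cost being the total variation distance $d$ on $\Delta$. Take as second input a family of independent maximal couplings of $w$ and $w'$, one for each value $(w,w')$ of the first input. This gives two models with conditional laws $V$ and $V'$ that differ with probability $\mathrm E\,d(V,V')$. So $\Psi$, defined on finitely supported laws, is uniformly continuous for the Wasserstein distance. It extends to $\mathcal M$.

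For (ii), add a last input $Z=(Z_x)$ with independent $Z_x\sim\kappa(x)$, and let the output be $Z_X$. Apply (4) and pass to the limit.

For (iii), suppose first that $\mu$ is finitely supported. Append to $X_0$ a variable $\xi\sim\mu$ and a coin with success probability $t$. Replace $\kappa$ by $\xi$ when the coin fails in the first case, and by $(1-t)\kappa+t\xi$ in the second. The general case follows by taking limits. ∎

The next lemma is a form of the Landau–Kolmogorov inequality.

**Lemma 2.** *Let $\chi_u$, $u\subset[p]$, be smooth functions on $[0,\ell]$. Assume that $|\chi_u^{(s)}|\le B_s$ for all $s$ and $u$, and that $\|u\mapsto\chi_u(t)\|\le A$ for all $t$. Then, for $k\ge1$ and $\epsilon>0$,*

$$\|u\mapsto\chi_u^{(k)}(0)\|\le c\,e^{\epsilon p}(1+A),$$

*where $c$ depends only on $k$, $\epsilon$, $\ell$ and the sequence $(B_s)$.*

*Proof.* Take $s>k$ and $h=\ell\,3^{-p/s}$. The Taylor polynomial of $\chi$ of degree $s-1$ at 0 has norm at most $A+3^pB_sh^s=A+B_s\ell^s$ on $[0,h]$. By Lagrange interpolation at $s$ equally spaced points, its $k$th derivative at 0 has norm at most $c_sh^{-k}(A+B_s\ell^s)$. Choose $s$ such that $3^{k/s}\le e^\epsilon$. ∎

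The last lemma replaces $\Psi$ by a smooth functional without increasing the size of its indices. It is proved in Appendix B.

**Lemma 3.** *In the setting of Lemma 1, there are functions $\Psi_\eta$ on $\mathcal M$, $0<\eta<1$, with the following properties.*

*(i) $\Psi_\eta\to\Psi$ pointwise as $\eta\to0$.*

*(ii) $\|u\mapsto\Psi_\eta(\lambda_u)\|\le K(p+2)$ for every attainable family.*

*(iii) For $\nu,\nu'\in\mathcal M$, the function $t\mapsto\Psi_\eta((1-t)\nu+t\nu')$ is smooth on $[0,1]$. Its derivatives have bounds that do not depend on $\nu$ or $\nu'$.*

*(iv) For each $\nu$ there is $\Phi_\nu\in C^\infty(\Delta)$ such that, for all $\nu'$, the derivative at $t=0$ equals $\int\Phi_\nu\,d(\nu'-\nu)$.*

### Proof of Proposition 1

If $m<m_*$, two models have different indices and give the same law to the data. No estimator is consistent for both.

If $m\ge m_*$, the method is intrinsic and Lemma 1 applies. Apply Carathéodory's theorem on each cell of a fine partition of $\Delta$. It shows that every $\nu\in\mathcal M$ is a limit of finitely supported laws with the same moments of degree at most $m$. Hence, on all of $\mathcal M$, $\Psi$ is a function of the law (3). This function is continuous because $\mathcal M$ is compact. Extend it by Tietze's theorem and evaluate it at the empirical law of the $n$ output vectors. ∎

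### Proof of Theorem 2

The upper bound holds because $\Psi$ is bounded. Since the method is not null and $K$ is nondecreasing, $\rho\ge1=\Lambda_2$. It is therefore enough to prove the following claim and apply it to every integer $k$ with $3\le k\le m_*$.

**Claim.** *Let $k\ge3$. Suppose that $\nu_0,\nu_1\in\mathcal M$ have the same moments of degree at most $k-1$ and that $\Psi(\nu_0)\ne\Psi(\nu_1)$. Then $\rho\ge\Lambda_k$.*

Fix $\eta$ such that $\Psi_\eta(\nu_0)\ne\Psi_\eta(\nu_1)$. At some point $\nu$ strictly inside the segment from $\nu_0$ to $\nu_1$, the derivative of $\Psi_\eta$ along the segment is not zero. By Lemma 3(iv), the function $\Phi=\Phi_\nu$ satisfies $\int\Phi\,d(\nu_1-\nu_0)\ne0$. So it is not a polynomial of degree at most $k-1$. There are then an interior point $w$ of $\Delta$ and a direction $b$ such that

$$\partial_b^k\Phi(w)\ne0.$$

Fix $r_0>0$ with $w\pm r_0b\in\Delta$. Since $P$ is an interior point, there is also $\alpha\in(0,1)$ such that $(P-\alpha z)/(1-\alpha)\in\Delta$ for all $z\in\Delta$. None of these choices depends on $p$, and neither do the constants $c_\epsilon$ below.

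Take $W$ from Proposition 2 and write $W_u=\mathrm E(W|X_u)$. For $0\le r\le r_0$, put

$$\lambda_u^r=\alpha\,\text{law}(w+rW_ub)+(1-\alpha)\,\delta_{w_r},\qquad w_r=\frac{P-\alpha(w+r\,\mathrm E(W)\,b)}{1-\alpha}.$$

This family is attainable: let $X_0$ be a coin that selects one of the two components. By Lemma 1(iii) and Lemma 3, the functions

$$\chi_u(t)=\Psi_\eta((1-t)\nu+t\lambda_u^r)$$

satisfy the assumptions of Lemma 2 with $A=K(p+2)$. Their derivative at zero is

$$\chi_u'(0)=\alpha\,\mathrm E\,\Phi(w+rW_ub)+(1-\alpha)\Phi(w_r)-\int\Phi\,d\nu.$$

The last two terms are bounded and do not depend on $u$. Lemma 2 thus gives, uniformly in $r$,

$$\|u\mapsto\mathrm E\,\Phi(w+rW_ub)\|\le c_\epsilon e^{\epsilon p}(1+K(p+2)).$$

Now apply Lemma 2 to the functions $r\mapsto\mathrm E\,\Phi(w+rW_ub)$. Their derivatives are uniformly bounded, because $\Phi$ is smooth and $|W_u|\le1$. Their $k$th derivative at zero is $\partial_b^k\Phi(w)\,\mathrm EW_u^k$. By Proposition 2,

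$$2^{-k}\Lambda_k^p\,|\partial_b^k\Phi(w)|\le c_\epsilon'e^{2\epsilon p}(1+K(p+2))$$

for all $p$. Since $\Lambda_k>1$ and $\epsilon$ is arbitrary, $\rho\ge\Lambda_k$. ∎

### Proof of Theorem 3

If $\Phi$ is a polynomial of degree $k$, then $m_*\le k$ by (3).

Conversely, suppose that $m_*\le m<\infty$. Let $\sigma$ be a nonzero, finitely supported signed measure on $\Delta$ that annihilates the polynomials of degree at most $m$. After scaling, its positive and negative parts are probabilities with a common mean $z$. Mix each of them, with weight $\alpha$, with the point mass at $(P-\alpha z)/(1-\alpha)$, where $\alpha$ is as in the previous proof. This gives two finitely supported elements of $\mathcal M$ with the same moments up to degree $m$. Hence $\int\Phi\,d\sigma=0$. As this holds for all such $\sigma$, linear algebra shows that $\Phi$ is a polynomial of degree at most $m$. Thus $m_*=k$.

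Theorem 2 gives the lower bound on the rate, and also the upper bound when $k=\infty$. When $k<\infty$, use $\sum_yw(y)=1$ to write $\Phi$ as a linear combination of monomials $\prod_{i=1}^kw(y_i)$. Proposition 2 with $f_i=\mathbf 1\{Y=y_i\}$ gives $K(p)=O(\Lambda_k^p)$. ∎

### Proofs of the corollaries

For Corollary 1, $\rho<\Lambda_{m+1}<2$ makes the method intrinsic by Theorem 1. Theorem 2 then gives $m_*\le m$. Optimality follows from Theorem 3 with $k=m+1$.

For Corollary 2, each index has the form (2), and it is enough to see that $\Phi$ is not a polynomial. For mutual information, its derivative is unbounded. In the other cases, $\Phi$ or a power of it is piecewise affine without being affine. So $m_*=\infty$. The transformation $h$ preserves $m_*$, uniform continuity and the intrinsic property. Theorem 2 applies.

For Corollary 3, $\rho\ge1$ as before. Let $k$ be an integer with $3\le k\le m_*$. Take two laws of random measures that give the same law to $k-1$ repetitions and different values to $\Psi_0$. Partition $\mathbb R$ into finitely many intervals $I_y$, discard those that are $P_0$-null, and replace each random measure $\pi$ by

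$$\sum_y\pi(I_y)\,P_0(\cdot\,|I_y).$$

As the partition is refined, this converges weakly to $\pi$ almost surely. So the two values of $\Psi_0$ still differ for some partition. The two vectors $(\pi(I_y))_y$ have the same moments up to degree $k-1$.

On such mixtures, $\Psi_0$ defines a continuous function $\Psi$ on $\mathcal M$, with $P(y)=P_0(I_y)$. It therefore defines an intrinsic, uniformly continuous method, to which the Claim applies. A model with output $y$ becomes a model with output law $P_0$ by drawing from $P_0(\cdot\,|I_y)$ with one further input. The indices of the groups that omit this input are unchanged. Hence $\rho\ge\Lambda_k$. ∎

## B Smoothing a sensitivity method

This appendix proves Lemma 3. The conditional law is first blurred, and the functional is then averaged over random perturbations in infinitely many directions. Identify $\Delta$ with a convex body of $\mathbb R^d$, $d=|\mathcal Y|-1$, in which $P$ is the origin. Fix $\eta$.

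**The construction.** Let $\xi$ be a centered variable with a smooth density supported inside $\Delta$, and let $\phi$ be the density of $\eta\xi$. For $V\sim\nu$ independent of $\xi$, let $J\nu\in\mathcal M$ be the law of $(1-\eta)V+\eta\xi$.

Expand $\phi$ in a Fourier series on a cube that contains $\Delta-\Delta$ in its interior. For $x,w\in\Delta$, this gives

$$\phi(x-(1-\eta)w)=\sum_{n\ge1}h_n(w)e_n(x).$$

Here the $e_n$ are sines and cosines ordered by frequency. The $h_n$ are smooth, and each of their $C^s(\Delta)$ norms decreases faster than any power of $n$. The density of $J\nu$ on $\Delta$ is $\sum_n(\int h_n\,d\nu)\,e_n$.

Let $Q$ be the orthogonal projection of $L^2(\Delta)$ onto the complement of the affine functions. It is bounded for the supremum norm. Let $g$ be a centered probability density on $\Delta$ that is bounded away from zero. For a bounded sequence $z=(z_n)$, define the signed measure

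$$\mu_z=\Big(g+\beta\sum_nn^{-2}z_n\,Qe_n\Big)dx.$$

It has mass one and mean zero. Choose $\beta>0$ so small that $\mu_z\in\mathcal M$ whenever $\sup|z_n|\le1$. Let $U=(U_n)$ be independent variables with a common smooth density $q$ supported in $[-1,1]$. Define

$$\Psi_\eta(\nu)=\mathrm E\,\Psi\big((1-\eta)J\nu+\eta\mu_U\big).$$

**Properties (i) and (ii).** The argument of $\Psi$ is at Wasserstein distance $O(\eta)$ from $\nu$, which proves (i). For fixed $U$, Lemma 1(iii) shows that the family $((1-\eta)J\lambda_u+\eta\mu_U)$ is attainable. Lemma 1(ii) and the triangle inequality prove (ii).

**Properties (iii) and (iv).** Fix $\nu$. Put $F(z)=\Psi((1-\eta)J\nu+\eta\mu_z)$ when $z$ is bounded and the argument is a nonnegative measure, and $F(z)=0$ otherwise. This is a Borel function bounded by $\sup|\Psi|$.

For $\nu'\in\mathcal M$, the density of $J\nu'-J\nu$ is orthogonal to the affine functions, so $Q$ leaves it unchanged. Consequently,

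$$\Psi_\eta((1-t)\nu+t\nu')=\mathrm E\,F(U+ta),\qquad a_n=\frac{(1-\eta)n^2}{\eta\beta}\int h_n\,d(\nu'-\nu).$$

The sum $\|a\|_1=\sum|a_n|$ is bounded uniformly in $\nu$ and $\nu'$.

Put $H(a)=\mathrm E\,F(U+a)$. In any finite set of coordinates, $H$ is a convolution with a product of copies of $q$. It is therefore smooth in these coordinates. Each partial derivative of order $s$ is bounded by a constant $c_s$ that depends only on $s$, $q$ and $\sup|\Psi|$. If $a$ has finite support, it follows that

$$\Big|\frac{d^s}{dt^s}H(ta)\Big|\le c_s\|a\|_1^s.$$

For a general summable $a$, let $a^N$ be its truncation to the first $N$ coordinates. The laws of $U+ta$ and $U+ta^N$ are at total variation distance at most $|t|\,\|q'\|_1\sum_{n>N}|a_n|$. Thus $H(ta^N)\to H(ta)$ uniformly on $[0,1]$. By the Arzelà–Ascoli theorem, all the derivatives converge too, and the bounds persist. This proves (iii).

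The derivative at zero is $\sum_nb_na_n$, where $b_n=\partial_nH(0)$ is bounded and does not depend on $\nu'$. So (iv) holds with

$$\Phi_\nu=\frac{1-\eta}{\eta\beta}\sum_nn^2b_nh_n.$$

This series converges in every $C^s(\Delta)$. ∎

## C The moment inequality

This appendix proves Proposition 2. The extremal function is modeled on the products of phases in Mermin's inequality [14] and on the small rotations of the quantum Zeno effect [15]. The upper bound uses a Hilbert space factorization of the kind known for multilinear Schur multipliers [10].

Let $\theta$ be a maximizer in the definition of $\Lambda=\Lambda_k$, and put $c=\cos\theta$.

### The lower bound

Let $X_1,\dots,X_p$ be fair signs and $\zeta=\exp(\mathrm i\theta\sum_jX_j)$. Then

$$\mathrm E[\mathrm E(\zeta|X_u)^k]=(c^k)^{p-|u|}(\cos k\theta)^{|u|}.$$

This set function has norm $(c^k+|\cos k\theta-c^k|)^p\ge\Lambda^p$. For every complex $z$,

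$$z^k=\frac{2^k}{2\pi}\int_0^{2\pi}e^{\mathrm ik\gamma}\big(\operatorname{Re}(e^{-\mathrm i\gamma}z)\big)^kd\gamma.$$

Apply this to $z=\mathrm E(\zeta|X_u)$. By the triangle inequality, $W=\operatorname{Re}(e^{-\mathrm i\gamma}\zeta)$ satisfies the required bound for some $\gamma$.

### A Gram matrix

Let $k\ge3$, $L=k-2$ and $n=k-1$.

**Lemma 4.** *There are unit vectors $y_1,\dots,y_n$ in a Euclidean space such that, for $j<l$, $\langle y_j,y_l\rangle$ depends only on $j$, and*

$$|a_1+\dots+a_{n-1}|+|a_n|\le\Lambda\Big|\sum_ja_jy_j\Big|\qquad\text{for all }a\in\mathbb R^n. \tag{5}$$

*Proof.* The function $2\cos^kx-\cos kx$ equals 1 at $x=0$. At $x=\pi/k$ it exceeds 1 and has a negative derivative. So $0<\theta<\pi/k$, $\Lambda>1$, and the derivative vanishes at $\theta$.

Put $s_i=\sin(i\theta)/\sin\theta$. These numbers are positive for $1\le i\le k$ and satisfy

$$s_{i+1}+s_{i-1}=2cs_i,\qquad s_i^2-s_{i-1}s_{i+1}=1.$$

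The vanishing of the derivative reads $s_k=2c^{k-1}$. It follows that $\Lambda=cs_k-\cos k\theta=s_{k-1}$. The two relations then give $s_L=2c(\Lambda-c^L)$ and $\Lambda^2-1=2c^{L+1}s_L$. Since $s_{L-1}=2cs_L-\Lambda$, we obtain

$$s_L=2c(\Lambda-c^L),\qquad1+c^Ls_{L-1}=\Lambda(\Lambda-c^L). \tag{6}$$

Let $G$ be the symmetric $n\times n$ matrix with unit diagonal and $G_{jl}=1-2c^{k-2j}/\Lambda$ for $j<l$. Given $a$, put $t_j=a_j+\dots+a_n$ and $z_i=c^{-i}t_{i+1}$ for $0\le i\le L$. Then

$$a^\top Ga=t_1^2-\frac4\Lambda\sum_{j=1}^Lc^{k-2j}(t_j-t_{j+1})t_{j+1}=z_0^2+\frac{2c^{L+1}}\Lambda\sum_{i=0}^{L-1}(2cz_{i+1}^2-2z_iz_{i+1}).$$

By induction on the number of terms, the last sum equals

$$\frac{s_{L+1}z_L^2-2z_0z_L-s_{L-1}z_0^2}{s_L}+\sum_{i=1}^{L-1}\frac{(s_{i+1}z_i-s_iz_{i+1}-z_0)^2}{s_is_{i+1}}.$$

Drop the sum of squares, and use (6) together with $s_{L+1}=\Lambda$, $z_0=t_1$ and $z_L=c^{-L}t_n$. This gives

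$$a^\top Ga\ge\frac{(t_1-t_n)^2}{\Lambda(\Lambda-c^L)}+\frac{t_n^2}{\Lambda c^L}\ge\frac{(|t_1-t_n|+|t_n|)^2}{\Lambda^2}.$$

The last step is the Cauchy–Schwarz inequality. Hence $G$ is positive semidefinite, and any vectors with Gram matrix $G$ satisfy (5). ∎

### The upper bound

Let $\Pi_B$, $B\subset[p]$, be the orthogonal projections of the Hoeffding decomposition of $L^2$. Conditional expectation given $X_u$ is $E_u=\sum_{B\subset u}\Pi_B$. Write $v(u)=\mathrm E\prod_iE_uf_i$.

For $k=2$, $\hat v(u)=\langle\Pi_uf_1,\Pi_uf_2\rangle$, and the Cauchy–Schwarz inequality gives $\|v\|\le1$.

Let $k\ge3$ and $n=k-1$. Denote by $M_i$ the multiplication by $f_i$, which is a contraction of $L^2$. Then

$$v(u)=\langle f_k,E_uM_nE_u\cdots M_2E_uf_1\rangle.$$

Expand each of the $n$ operators $E_u$. For any signs $\epsilon_u$, this yields

$$\sum_u\epsilon_u\hat v(u)=\sum_{B_1,\dots,B_n}\epsilon_{B_1\cup\dots\cup B_n}\,\langle\Pi_{B_n}f_k,\;M_n\Pi_{B_{n-1}}\cdots M_2\Pi_{B_1}f_1\rangle. \tag{7}$$

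We write (7) as one inner product in $L^2\otimes\mathcal H^{\otimes p}$, where $\mathcal H$ is the span of the vectors of Lemma 4.

*The first vector.* For $l<n$, let $R_l$ be the reflection of $\mathcal H$ in the hyperplane orthogonal to $y_n-y_l$, or the identity if $y_n=y_l$. It sends $y_n$ to $y_l$. It fixes $y_j$ for $j<l$, because $\langle y_j,y_l\rangle=\langle y_j,y_n\rangle$.

Let $R_l^B$ act as $R_l$ on the factors of $\mathcal H^{\otimes p}$ indexed by $B$, and as the identity on the others. The operator $T_l=\sum_B\Pi_B\otimes R_l^B$ is an isometry. Hence

$$\omega=M_nT_{n-1}\cdots M_2T_1\,(f_1\otimes y_n^{\otimes p})$$

has norm at most 1. Expanding the $T_l$ gives

$$\omega=\sum_{B_1,\dots,B_{n-1}}(M_n\Pi_{B_{n-1}}\cdots M_2\Pi_{B_1}f_1)\otimes\bigotimes_{j=1}^py_{r(j)},$$

where $r(j)$ is the first $l<n$ such that $j\in B_l$, and $r(j)=n$ if there is none.

*The second vector.* By (5), there are $\beta_0,\beta_1\in\mathcal H$ such that

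$$\langle\beta_0,y_l\rangle=\mathbf 1\{l=n\},\qquad\langle\beta_1,y_l\rangle=\mathbf 1\{l<n\},\qquad|\beta_0\pm\beta_1|\le\Lambda.$$

For $B\subset[p]$, put $\Gamma_B=\sum_{u\supset B}\epsilon_u\bigotimes_j\gamma_j$. Here $\gamma_j=\beta_0+\beta_1$ for $j\in B$, $\gamma_j=\beta_1$ for $j\in u\setminus B$, and $\gamma_j=\beta_0$ for $j\notin u$. Only one term of this sum contributes to the inner product with $\bigotimes_jy_{r(j)}$, so

$$\Big\langle\Gamma_B,\bigotimes_jy_{r(j)}\Big\rangle=\epsilon_{B_1\cup\dots\cup B_{n-1}\cup B}.$$

Expanding the square and taking absolute values term by term gives

$$|\Gamma_B|^2\le\Lambda^{2|B|}\big(|\beta_0|^2+|\beta_1|^2+2|\langle\beta_0,\beta_1\rangle|\big)^{p-|B|}\le\Lambda^{2p}.$$

The functions $\Pi_Bf_k$ are orthogonal. Therefore $\omega'=\sum_B\Pi_Bf_k\otimes\Gamma_B$ has norm at most $\Lambda^p$.

The right-hand side of (7) equals $\langle\omega',\omega\rangle$, which is at most $\Lambda^p$. Choosing $\epsilon_u$ to be the sign of $\hat v(u)$ gives $\|v\|\le\Lambda_k^p$. ∎
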